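# A Direct Proof of the Convergence Rate of Inexact Preconditioned Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Consider steepest descent for $Ax=b$ with a preconditioner $M$, where $A$ and $M$ are real symmetric positive definite and the systems $Mz=r$ are solved only approximately. Suppose that the lines spanned by $Mz$ and $r$ make an angle of at most $\psi$, where $\sqrt{\mathrm{cond}(M)}\,\tan\frac{\psi}{2}<1$. Munthe-Kaas found the best possible bound for the error reduction in one such step, using two inequalities of Bauer and Householder. We prove the same bound, under the same assumptions, by expanding one quadratic form in the sum and the difference of two vectors. No inequality of Kantorovich or Wielandt type is assumed. The same expansion shows that the bound is attained.

## 1 Introduction

When a preconditioner is applied by an inner iteration, the outer iteration receives a perturbed search direction. For steepest descent on a symmetric positive definite system, the worst effect of this perturbation on one step was determined in Munthe-Kaas (87), Theorem 5. If the perturbation angle is small enough, the classical factor $(\kappa-1)/(\kappa+1)$ remains valid once the condition number $\kappa$ is enlarged by an explicit factor.

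The original proof combines two results of Bauer and Householder (60). A generalized Wielandt inequality controls how $M^{-1/2}$ distorts an angle, and a Kantorovich inequality for two vectors converts the distorted angle into a rate. Both stages have been revisited. Lin and Sinnamon (12) prove the angle inequality by a reduction to two dimensions and a monotonicity argument. De Klerk, Glineur and Taylor (17) extend the second stage to smooth strongly convex functions, using multipliers found by semidefinite programming. Uschmajew and Vandereycken (22) treat that stage more briefly: they construct a positive definite matrix that maps the perturbed direction to the exact one, and then apply the rate of the exact method in a new metric. A matrix of this kind also appears in Knyazev and Lashuk (07), together with a short proof of the exact rate for linear systems.

The shortest route that we know through this literature therefore has three parts, each with its own proof: the angle inequality, the auxiliary matrix with its eigenvalues, and the rate of the exact method. The proof below needs none of them. We estimate the *sum* $(z,Az)+(r,A^{-1}r)$ rather than the product, and we use the sum and difference of $Mz$ and $r$ as variables, so that the distorted angle is never computed. The only tools are the spectral theorem and the Cauchy–Schwarz inequality. The bound and its optimality are due to Munthe-Kaas; our contribution is the argument.

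## 2.1 The algorithm and the assumptions

Let $A$ and $M$ be real symmetric positive definite matrices. We write $(\cdot,\cdot)$ for the Euclidean inner product and $\|\cdot\|$ for the corresponding vector and matrix norms. Starting from $x_0$, the algorithm computes

$$
\begin{aligned}
r_k&=b-Ax_k,\\
Mz_k&=v_k=r_k+q_k,\\
x_{k+1}&=x_k+\alpha_kz_k,\qquad \alpha_k=\frac{(z_k,r_k)}{(z_k,Az_k)},
\end{aligned}
\tag{2.1}
$$

where $q_k$ is the defect left by the inner solver. We study one step with $r_k\ne0$ and $v_k\neq0$, and assume about the defect only that

$$
|(v_k,r_k)|\ge\|v_k\|\,\|r_k\|\cos\psi,\qquad 0\le\psi<\frac{\pi}{2}.
\tag{2.2}
$$

With $\mathrm{cond}$ denoting the ratio of the largest to the smallest eigenvalue, put

$$
\kappa_1=\mathrm{cond}(M^{-1}A),\qquad \kappa_2=\sqrt{\mathrm{cond}(M)},\qquad s=\kappa_2\tan\frac{\psi}{2}.
\tag{2.3}
$$

As in the original theorem, we assume $s<1$. Since $\kappa_2\ge1$, this condition by itself excludes angles from $\pi/2$ to $\pi$. In the computations we drop the index from $r_k$, $v_k$ and $z_k$.

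## 2.2 Error reduction in one step

The squared $A$-norm of the error at the point $x_k+\alpha z$ is

$$
\Phi(\alpha)=\big(r-\alpha Az,\,A^{-1}(r-\alpha Az)\big)=(r,A^{-1}r)-2\alpha(z,r)+\alpha^2(z,Az).
$$

This quadratic has its minimum at $\alpha_k$. The quantity to be bounded is

$$
R=\frac{\Phi(\alpha_k)}{\Phi(0)}=\frac{(r_{k+1},A^{-1}r_{k+1})}{(r_k,A^{-1}r_k)}.
$$

**Lemma 1:**

> If $c>0$ and
> $$(z,Az)+(r,A^{-1}r)\le c\,(z,r),\tag{2.4}$$
> then $R\le1-4/c^2$.

**Proof:**

$$
\Phi(\alpha_k)\le\Phi\Big(\frac2c\Big)=\Phi(0)+\frac4{c^2}\big[(z,Az)-c\,(z,r)\big]\le\Big(1-\frac4{c^2}\Big)\Phi(0).
\tag{2.5}
$$

♦

## 2.3 Proof of the convergence rate

Multiplying $v$ by a nonzero number, or $M$ by a positive number, only rescales $z$. This does not affect $x_{k+1}$, the condition (2.2) or the constants (2.3). We may therefore assume that $\|v\|=\|r\|$, that $(v,r)>0$, and that the eigenvalues of

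$$
W=M^{-1/2}AM^{-1/2},
$$

which are those of $M^{-1}A$, lie in $[\mu^{-1},\mu]$ with $\mu=\sqrt{\kappa_1}$. On this interval $\lambda+\lambda^{-1}$ and $|\lambda-\lambda^{-1}|$ are largest at the endpoints, so

$$
\|W+W^{-1}\|\le\mu+\mu^{-1},\qquad \|W-W^{-1}\|\le\mu-\mu^{-1}.
\tag{2.6}
$$

Introduce the vectors

$$
u=\tfrac12M^{-1/2}(v+r),\qquad w=\tfrac12M^{-1/2}(v-r).
\tag{2.7}
$$

We have $\|v\pm r\|^2=2\|r\|^2\pm2(v,r)$, and $M^{-1/2}$ has condition number $\kappa_2$. Hence $u\neq0$, and (2.2) gives

$$
\frac{\|w\|}{\|u\|}\le\kappa_2\frac{\|v-r\|}{\|v+r\|}\le\kappa_2\sqrt{\frac{1-\cos\psi}{1+\cos\psi}}=s.
\tag{2.8}
$$

Now substitute $z=M^{-1/2}(u+w)$ and $r=M^{1/2}(u-w)$ in the two sides of (2.4). On the right,

$$
(z,r)=\|u\|^2-\|w\|^2\ge(1-s^2)\|u\|^2.
\tag{2.9}
$$

On the left, the Cauchy–Schwarz inequality with (2.6) and (2.8) gives

$$
\begin{aligned}
(z,Az)+(r,A^{-1}r)
&=\big(u+w,W(u+w)\big)+\big(u-w,W^{-1}(u-w)\big)\\
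&=\big(u,(W+W^{-1})u\big)+\big(w,(W+W^{-1})w\big)+2\big(u,(W-W^{-1})w\big)\\
&\le\big[(\mu+\mu^{-1})(1+s^2)+2(\mu-\mu^{-1})s\big]\,\|u\|^2\\
&=\big[\mu(1+s)^2+\mu^{-1}(1-s)^2\big]\,\|u\|^2.
\end{aligned}
\tag{2.10}
$$

Since $s<1$, we can divide (2.10) by (2.9). Thus (2.4) holds with

$$
c=\mu\,\frac{1+s}{1-s}+\mu^{-1}\,\frac{1-s}{1+s}=\sqrt{\kappa'}+\frac1{\sqrt{\kappa'}},
\qquad\text{where }\kappa'=\kappa_1\Big(\frac{1+s}{1-s}\Big)^2.
\tag{2.11}
$$

By Lemma 1,

$$
R\le1-\frac{4\kappa'}{(\kappa'+1)^2}=\Big(\frac{\kappa'-1}{\kappa'+1}\Big)^2.
$$

This completes the proof of the main result.

**Theorem 2 (Munthe-Kaas (87), Theorem 5):**

> Let $A$ and $M$ be real symmetric positive definite, with $\kappa_1=\mathrm{cond}(M^{-1}A)$ and $\kappa_2=\sqrt{\mathrm{cond}(M)}$. Suppose that in step $k$ of (2.1) the nonzero vectors $v_k$ and $r_k$ satisfy (2.2), and that $\kappa_2\tan\frac\psi2<1$. Then
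> $$\left(\frac{(r_{k+1},A^{-1}r_{k+1})}{(r_k,A^{-1}r_k)}\right)^{1/2}\le\frac{\kappa'-1}{\kappa'+1},\qquad \kappa'=\kappa_1\left(\frac{1+\kappa_2\tan\frac\psi2}{1-\kappa_2\tan\frac\psi2}\right)^2.$$

## 2.4 Proof that the bound in Theorem 2 is attained

The estimates above indicate how to build a worst case. For equality in (2.8), we take $v+r$ and $v-r$ along the extreme eigenvectors of $M$. For equality in (2.10), we let $W-W^{-1}$ exchange these two directions.

**Lemma 3:**

> Let $\kappa_1,\kappa_2\ge1$ and $0\le\psi<\pi/2$ satisfy $s=\kappa_2\tan\frac\psi2<1$, and let $\mu=\sqrt{\kappa_1}$. Put
> $$M=\begin{pmatrix}\kappa_2^2&0\\0&1\end{pmatrix},\qquad W=\frac12\begin{pmatrix}\mu+\mu^{-1}&\mu-\mu^{-1}\\ \mu-\mu^{-1}&\mu+\mu^{-1}\end{pmatrix},\qquad A=M^{1/2}WM^{1/2},$$
> $$v=\begin{pmatrix}\kappa_2\\ s\end{pmatrix},\qquad r=\begin{pmatrix}\kappa_2\\ -s\end{pmatrix}.$$
> Then $R=1-4/c^2$, with $c$ as in (2.11).

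**Proof:**

Here $u=(1,0)^T$ and $w=(0,s)^T$, so $(z,r)=1-s^2$. Since $\det W=1$, the inverse of $W$ is obtained by changing the sign of its off-diagonal entries. Therefore

$$
(z,Az)=(r,A^{-1}r)=\tfrac12(\mu+\mu^{-1})(1+s^2)+(\mu-\mu^{-1})s=\tfrac c2\,(z,r).
$$

It follows that $\alpha_k=2/c$ and that (2.4) is an equality. Both inequalities in (2.5) are then equalities.

♦

In this example $W$ has the eigenvalues $\mu$ and $\mu^{-1}$, so $\mathrm{cond}(M^{-1}A)=\kappa_1$. Also $\mathrm{cond}(M)=\kappa_2^2$, and the angle between $v$ and $r$ is $2\arctan(s/\kappa_2)=\psi$. Taking $x_0=0$, $b=r$ and $q_0=v-r$, we obtain:

**Theorem 4 (Munthe-Kaas (87), Theorem 8):**

> For all $\kappa_1,\kappa_2\ge1$ and $0\le\psi<\pi/2$ with $\kappa_2\tan\frac\psi2<1$, there is a $2\times2$ problem with these parameters for which the first step of (2.1) gives equality in Theorem 2.

An inner iteration is usually stopped by a test $\|q_k\|\le\delta\|r_k\|$ with $0\le\delta<1$. In that case $v_k\ne0$, and the distance from $r_k$ to the line spanned by $v_k$ is at most $\delta\|r_k\|$. So (2.2) holds with $\sin\psi=\delta$. Theorem 2 then applies if $\tan\frac\psi2<1/\kappa_2$, that is, if $\delta<2\kappa_2/(1+\kappa_2^2)$.

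## 3 A numerical example

The following instance of Lemma 3 can be checked by hand. Take $\kappa_1=4$, $\kappa_2=2$ and $\tan\frac\psi2=\frac14$. Then $s=\frac12$, $\kappa'=36$, and

$$
A=\begin{pmatrix}5&3/2\\3/2&5/4\end{pmatrix},\qquad M=\begin{pmatrix}4&0\\0&1\end{pmatrix},\qquad r_0=\begin{pmatrix}4\\-1\end{pmatrix},\qquad v_0=\begin{pmatrix}4\\1\end{pmatrix}.
$$

The algorithm gives $z_0=(1,1)^T$, $\alpha_0=\frac{12}{37}$ and $r_1=\frac{70}{37}(1,-1)^T$. Hence

$$
(r_0,A^{-1}r_0)=\frac{37}4,\qquad (r_1,A^{-1}r_1)=\Big(\frac{35}{37}\Big)^2\cdot\frac{37}4.
$$

The $A$-norm of the error is multiplied by exactly $\frac{35}{37}=\frac{\kappa'-1}{\kappa'+1}$. With an exact inner solve the factor would be at most $\frac35$.

## 4 Acknowledgements

The matrix $W$ and the worst case of Lemma 3 come, up to scaling, from Munthe-Kaas (87). Bounding a sum in place of a product is a classical way to prove the ordinary Kantorovich inequality; see Newman (60) and Pták (95). For $w=0$, the estimate (2.10) is that argument, and what we add is the cross term with $W-W^{-1}$. The sum and difference of two unit vectors are used in Lin and Sinnamon (12) to describe equality in the generalized Wielandt inequality. For $M=I$, the trial step $2/c$ in (2.5) agrees with the fixed step in Uschmajew and Vandereycken (22), Theorem 3.2.

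## 5 References

Bauer F.L., Householder A.S. : Some inequalities involving the euclidean condition of a matrix. Numerische Mathematik 2, 308–311 (1960).

de Klerk E., Glineur F., Taylor A.B. : On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. Optimization Letters 11, 1185–1199 (2017).

Knyazev A.V., Lashuk I. : Steepest descent and conjugate gradient methods with variable preconditioning. SIAM Journal on Matrix Analysis and Applications 29, 1267–1280 (2007).

Lin M., Sinnamon G. : The generalized Wielandt inequality in inner product spaces. arXiv:1201.6294 (2012).

Munthe-Kaas H. : The convergence rate of inexact preconditioned steepest descent algorithm for solving linear systems. Manuscript NA-87-04, Computer Science Department, Stanford University (1987).

Newman M. : Kantorovich's inequality. Journal of Research of the National Bureau of Standards 64B, 33–34 (1960).

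Pták V. : The Kantorovich inequality. American Mathematical Monthly 102, 820–821 (1995).

Uschmajew A., Vandereycken B. : A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. Journal of Optimization Theory and Applications 194, 364–373 (2022).
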